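# On the Computational Complexity of High-Precision Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Known lower bounds for one attention head in low dimension are quadratic in the sequence length $n$, whether the output is wanted roughly or exactly. We determine how the cost grows with the precision. Under the Orthogonal Vectors Hypothesis, computing softmax attention on $b$-bit inputs to $b=n^{\Theta(1)}$ bits requires time $n^{2-o(1)}b$ in every superconstant dimension. For any mask with $E$ attended pairs, the bound is $Eb\,n^{-o(1)}$. Both bounds are tight in dimension $n^{o(1)}$. On binary tokens of dimension $d=n^{\Theta(1)}$, computing $d$ bits of the output requires time $n^{2-o(1)}d$, which is cubic when $d=n$.

In polynomial dimension, the lower bound extends to every smooth score function that is not a polynomial. It fails for piecewise polynomial scores such as ReLU. For every $\zeta>0$, we compute these exactly in time $n^{2+o(1)}b^{\zeta}$ when $d\le b$ and $b$ is a small enough power of $n$.

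## 1 Introduction

**Motivation.** The textbook algorithm for self-attention on $n$ tokens of dimension $d$ performs about $n^2d$ arithmetic operations. Duman Keles, Wijewardena and Hegde [1] showed, by reduction from Orthogonal Vectors, that the factor $n^2$ is essentially unavoidable. They treat exact, multiplicative and additive computation, and they obtain the same lower bound in each case.

The best known algorithms do not treat these cases alike. Producing $b$ correct bits costs about $b$ per pair of tokens. It is not clear that this factor is needed, because the $n^2$ long multiplications involve only $2nd$ different operands and might share work. As we will see, for some attention mechanisms they can. So we ask:

> *Must self-attention pay for every bit of precision on every pair of tokens?*

**Our contributions.** For softmax the answer is yes, assuming the Orthogonal Vectors Hypothesis (OVH). We raise the lower bounds for exact computation in [1] from $n^2$ to $n^2b$, and from $nw$ to $nwb$ for a sliding window of polynomial width $w$. One proof covers every mask, including causal, dilated and multi-head masks.

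The inputs need not be long numbers. For binary tokens and a fixed diagonal weight matrix, the textbook bound $n^2d$ is optimal. Fast matrix multiplication gives no polynomial speedup for this task, although it does at inverse-polynomial error.

We also find where the bound stops. It holds if the score function is smooth and non-polynomial on some interval. If the score is piecewise polynomial, the cost per pair can be an arbitrarily small power of $b$. Table 1 collects the results.

*Table 1: Our results, up to factors $n^{o(1)}$. Here $E$ is the number of attended pairs and $b=n^{\Theta(1)}$. Theorem 4 uses a stronger hypothesis than OVH. Theorem 5 is unconditional.*

| Self-attention | Output | Dimension | Time | Theorem |
|---|---|---|---|---|
| Softmax, exponential, $\ell_2$ | $b$ bits | $d\to\infty$ | $\ge Eb$ | 1 |
| Softmax on binary tokens | $d$ bits | $n^{\Theta(1)}$ | $\ge Ed$ | 2 |
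| Smooth non-polynomial score | $b$ bits | $n^{\Theta(1)}$ | $\ge Eb$ | 3 |
| Softmax, deterministic | Constant relative error | $d\to\infty$ | $\ge Eb$ | 4 |
| Piecewise polynomial score | Exact | $d\le b\le n^{\delta}$ | $\le n^2b^{\zeta}$ | 5 |

**Techniques.** The reductions in [1] use one query for each Orthogonal Vectors input. We use the Chinese remainder theorem to put almost $b$ inputs into one query. After scaling, the digits of that query's output spell out the power sums of its inner products with the keys. Reducing these sums modulo each prime answers all the packed questions. For the upper bound, we find the sign of a long inner product by a binary search whose probes are entries of thin matrix products.

## 2 Related work

**Hardness of attention.** After [1], Alman and Song [2] found the entry size at which approximation becomes hard. Haverbeck et al. [3] extended hardness at that size to every nontrivial error. Gupta et al. [4] treated arbitrary temperatures, and the dimension reduction of Saha, Xu and Ye [5] gives quadratic hardness in every superconstant dimension (see also [6]).

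For polynomial $d$ and inverse-polynomial error, [4] shows that the time to form $QK^T$ by fast matrix multiplication is optimal, under a high-dimensional variant of OVH. Saha et al. [7] prove direct sum theorems for many heads and layers. We know of no earlier lower bound for one head that exceeds both the output size and the matrix multiplication bound.

**Kernel sums.** Alman, Chu, Schild and Song [8] and Alman and Guan [9] recover counts of inner products from accurate kernel sums, for broad classes of kernels. We use that idea too. They ask how much precision makes the problem quadratic, and their lower bounds do not grow beyond that point.

**Fine-grained complexity.** The results of [1] are stated under SETH, which implies OVH [10]. A refutation of the Exponential Time Hypothesis, and hence of SETH, has been announced [11]. The reductions in [1] need only OVH, so we assume OVH directly.

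Chinese remaindering was used in [12, 13, 5] to merge the coordinates of one vector. We use it to merge different vectors, as in batched homomorphic encryption [14] and, with polynomial interpolation, in Williams's Merlin–Arthur protocol [15]. Our upper bound combines the rounding and fingerprinting of threshold gates [16, 17] with the thin-product data structure of Alman and Vassilevska Williams [18] (see also [19]).

## 3 Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$, and $X_i$ for row $i$ of a matrix $X$. The notation $\tilde O$ hides factors polylogarithmic in $n$. Algorithms run on a word RAM with $\Theta(\log n)$-bit words and read-only input. Unless stated otherwise, they may fail with probability $1/3$.

Multiplication, division, exponentiation, Chinese remaindering and simultaneous reduction by many moduli all take time nearly linear in the number of bits [20, 21]. A matrix product with dimensions $n,n,n^{0.17}$, in any order, takes $n^{2+o(1)}$ operations [22].

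### 3.1 Background on Self-Attention

A *mask* assigns a nonempty set $\Gamma(i)\subseteq[n]$ to each position $i$. Let $E=\sum_i|\Gamma(i)|$. Given scores $S_{ij}$ and values $V\in\mathbb R^n$, unnormalized and normalized attention are
$$Y_i=\sum_{j\in\Gamma(i)}S_{ij}V_j\qquad\text{and}\qquad Y_i=\frac{\sum_{j\in\Gamma(i)}S_{ij}V_j}{\sum_{j\in\Gamma(i)}S_{ij}}.$$
For $S_{ij}=e^{Q_i\cdot K_j}$ these are *exponential* and *softmax* attention. Unnormalized attention with $S_{ij}=e^{-\|Q_i-K_j\|^2}$ is *$\ell_2$ attention*.

**Definition 1 ($b$-bit attention).** The input consists of $Q,K\in\mathbb R^{n\times d}$, with rows of norm at most 1, and $V\in[-1,1]^n$. All entries are multiples of $2^{-b}$. The task is to write each $Y_i$ in fixed point, with at least $b$ fractional bits and error at most $2^{-b}$.

Throughout, $d(n)$ and $b(n)$ are polynomially bounded. They and the mask are computable from $n$ in time $n^{O(1)}$.

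### 3.2 OVP and OVH

**Definition 2 (Orthogonal Vectors Problem, OVP).** Given two lists of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$, decide whether $x\cdot y=0$ for some $x$ in the first list and some $y$ in the second.

OVH says that for every $\delta>0$ there is a $c$ for which OVP has no randomized $O(N^{2-\delta})$-time algorithm.

Only in Section 4.6 do we use the analogue of nondeterministic SETH [23]. *Nondeterministic OVH* says that for every $\delta>0$ there is a $c$ for which the absence of an orthogonal pair cannot be certified in nondeterministic time $O(N^{2-\delta})$.

## 4 Hardness of High-Precision Self-Attention

Fix a constant $0<\gamma\le1$. In this section $b\ge n^\gamma$, and $n$ is sufficiently large.

### 4.1 Adaptations of OVP

**Definition 3 (Encoding).** An *$(\ell,p)$-encoding* consists of maps $\alpha,\beta:\{0,1\}^{\lceil c\log N\rceil}\to\{0,\dots,p\}^\ell$ and a set $\mathcal A\subseteq\{0,\dots,p\}$. For all $x,y$ we require that $\alpha(x)\cdot\beta(y)\le p$, and that $x\cdot y=0$ if and only if $\alpha(x)\cdot\beta(y)\in\mathcal A$.

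The next two lemmas are proved in Appendix A. Lemma 1(a) is due to [5].

**Lemma 1.** For all $c,\eta'>0$ and large $N$, there is

- (a) an encoding with $\ell=O(1)$ and $p\le N^{\eta'}$;
- (b) an encoding with $p=O(1)$ and $\ell\le N^{\eta'}$.

Constructing either encoding, or applying it to one vector, takes time $N^{\eta'+o(1)}$.

**Lemma 2.** For any mask with $E\ge n\log^3n$, one can find in randomized polynomial time a labeling $\chi:[n]\to\{\star,0,1,\dots,k\}$ and a set $R\subseteq\chi^{-1}(\star)$ such that

1. for each $i\in R$, all the labels $0,\dots,k$ occur in $\Gamma(i)$;
2. $|R|\,k=\Omega(E/\log^2n)$.

Fix such a labeling, and let $J_i=\{j\in\Gamma(i):\chi(j)\in[k]\}$. All our reductions pass through the following problem.

**Definition 4 (Power Sums Problem, PSP).** Let $\lambda=\lfloor b/(p^2\log n)\rfloor$. The input consists of vectors $u_i\in\{0,\dots,2^\lambda-1\}^\ell$ for $i\in R$, and $v_1,\dots,v_k\in\{0,\dots,p\}^\ell$. Put $A_{ij}=u_i\cdot v_{\chi(j)}$. The task is to compute the integers
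$$M_{i,r}=\sum_{j\in J_i}A_{ij}^{\,r}\qquad(i\in R,\ 0\le r\le p).$$

**Lemma 3.** Assume OVH. Let $0<\eta\le\gamma/5$ and $E\ge n^{1+4\eta}$. Then PSP cannot be solved in time $\tilde O(Eb\,n^{-3\eta})$ throughout any one of the following regimes:

- (a) every constant $\ell$, with $p\le n^\eta$;
- (b) every constant $p$, with $\ell\le n^\eta$;
- (c) $\ell=p=\lceil\log^2n\rceil$, with binary vectors $v_a$.

*Proof.* Suppose that it can, and take an OVP instance with parameters $N$ and $c$. Set $n=\lceil N^{1/\kappa}\rceil$, for a constant $\kappa\ge2$ chosen below. In regimes (a) and (b), take the encoding of Lemma 1 with $\eta'=\eta/\kappa$. In regime (c), pad the vectors with zeros and take $\mathcal A=\{0\}$.

**Setup.** Let $\pi_1,\dots,\pi_T$ be the first primes above $n$, with $T$ maximal subject to $\prod_t\pi_t\le2^\lambda$. These primes are at most $n^{O(1)}$, so
$$T=\Omega(\lambda/\log n)=\Omega\big(b/(p^2\log^2n)\big).$$
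Since $\pi_t>p$, there is a polynomial $P_t(z)=\sum_{r\le p}P_{t,r}z^r$ over $\mathbb F_{\pi_t}$ that agrees with the indicator of $\mathcal A$ on $\{0,\dots,p\}$.

Choose $\kappa$ so that $nb\le n^{\kappa-1}$, and so that the mask, the labeling, the primes and the $P_t$ can be computed in time $O(n^\kappa)$. This choice does not depend on $c$.

**One tile.** Take $|R|T$ vectors $x_{i,t}$ from the first list and $k$ vectors $y_a$ from the second. Put $v_a=\beta(y_a)$. By Chinese remaindering, choose $u_i$ with
$$u_i\equiv\alpha(x_{i,t})\pmod{\pi_t}\qquad\text{for all }t\in[T].$$
Then $A_{ij}\equiv\alpha(x_{i,t})\cdot\beta(y_{\chi(j)})\pmod{\pi_t}$. Therefore
$$\sum_{r=0}^pP_{t,r}M_{i,r}\equiv\sum_{j\in J_i}P_t(A_{ij})\equiv\#\{j\in J_i:x_{i,t}\cdot y_{\chi(j)}=0\}\pmod{\pi_t}.$$
The count is at most $n<\pi_t$, so the residue determines it. Every label in $[k]$ occurs in $J_i$. Hence one PSP call decides whether the tile contains an orthogonal pair.

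Forming the $u_i$ and reducing the $M_{i,r}$ takes time $\tilde O(n\ell\lambda+np^2\lambda)=\tilde O(n^{1+\eta}b)$. Since $E\ge n^{1+4\eta}$, this is within the cost of the call.

**All tiles.** We cover all pairs by $O(N^2/(|R|Tk))=\tilde O(N^2p^2/(Eb))$ tiles, repeating vectors to fill incomplete ones. We repeat each call $O(\log N)$ times and take the majority answer. The total time for the tiles is
$$\tilde O(N^2p^2n^{-3\eta})=\tilde O(N^2n^{-\eta}).$$
Setup and encoding take time $O(N^{3/2})$. So OVP is solved in time $O(N^{2-\eta/(2\kappa)})$ for every $c$, contradicting OVH. ∎

### 4.2 Vector Gadgets for Reductions

Given a PSP instance in one of these regimes, put
$$H=2^{\lambda+1}\ell p,\qquad s=6p\lambda,\qquad Z=4^s.$$
Then $0\le A_{ij}\le H/2$. We have $\ell,p\le n\le2^\lambda$, so $H\le2^{4\lambda}$, $p!\le2^{p\lambda}$ and $16n^2\le2^{3\lambda}$. Also $(p+1)\log Z=O(b/\log n)$. It follows that
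$$Z\ge16\,n^2\,p!\,H^{p+1}\qquad\text{and}\qquad100\,n^3\,2^{-b}\le Z^{-(p+1)}.\tag{1}$$

**PSP vector gadgets.** Set $Q=K=X$, where
$$X_j=\begin{cases}2^{-s}u_j&\text{if }j\in R,\\2^{-s}v_{\chi(j)}&\text{if }\chi(j)\in[k],\\0&\text{otherwise.}\end{cases}$$
The rows are nonnegative and have norm at most $2^{-s}H\le1/n$. For $i\in R$ and $j\in J_i$ we have $X_i\cdot X_j=A_{ij}/Z$.

Let $V$ be the indicator of the labels in $[k]$, and let $V'$ be the indicator of label 0. For $i\in R$, let $\sigma_i\ge1$ count the positions of label 0 in $\Gamma(i)$.

Building the gadgets takes time $\tilde O(n\ell b)$. If $d>\ell$, we answer every read of a further coordinate with zero.

**Lemma 4.** Let $a_j$ be at most $n$ integers in $[0,H]$. Given $F=\sum_je^{a_j/Z}$ to within $Z^{-(p+1)}$, one can compute $\sum_ja_j^r$ for all $r\le p$ in time $\tilde O(b)$.

*Proof.* By Taylor's theorem and (1),
$$p!\,Z^pF=\sum_{r=0}^p\Big(\frac{p!}{r!}\sum_ja_j^r\Big)Z^{p-r}+\rho,\qquad0\le\rho\le\frac{e\,nH^{p+1}}{Z}<\frac14.$$
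The error in $F$ contributes at most $p!/Z<1/4$. So rounding recovers the integer sum on the right. Each bracket is an integer in $[0,p!\,nH^p]$, and so is less than $Z$. The brackets are therefore the digits of that sum in base $Z$. ∎

### 4.3 Hardness of Softmax, Exponential and $\ell_2$ Self-Attention

**Theorem 1.** Assume OVH. Let $b\ge n^\gamma$ and $d\to\infty$. For every mask and every $\epsilon>0$, none of $b$-bit softmax, exponential and $\ell_2$ attention can be computed in time $O(Eb\,n^{-\epsilon})$. This holds even when $Q=K$ and $V\ge0$.

*Proof.* Suppose such an algorithm exists, and put $\eta=\min(\epsilon,\gamma)/5$. Writing the output takes time $\Omega(nb/\log n)$, which forces $E\ge n^{1+4\eta}$ for large $n$.

We solve PSP in regime (a), where $\ell\le d$ for large $n$. Use the gadgets above, and let $F_i=\sum_{j\in J_i}e^{A_{ij}/Z}$ for $i\in R$.

**Case 1: exponential attention.** Here $Y_i=F_i$. By (1), Lemma 4 applies and gives the $M_{i,r}$.

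**Case 2: softmax attention.** Run the algorithm with $V$ and with $V'$, and let $Y_i$ and $Y_i'$ be the true outputs. They have the same denominator, so $F_i=\sigma_iY_i/Y_i'$.

We have $Y_i+Y_i'\le1$ and $Y_i'\ge1/(en)$. The computed values thus satisfy $\hat Y_i'\ge Y_i'/2$ and
$$\Big|\sigma_i\frac{\hat Y_i}{\hat Y_i'}-F_i\Big|\le\sigma_i\,\frac{2^{-b}(Y_i+Y_i')}{Y_i'\,\hat Y_i'}\le15\,n^3\,2^{-b}.$$
Again Lemma 4 applies.

**Case 3: $\ell_2$ attention.** Replace each nonzero $V_j$ by $e^{\|X_j\|^2-1}$, rounded to $b$ bits. Expanding $\|X_i-X_j\|^2$ gives
$$\Big|e^{1+\|X_i\|^2}\hat Y_i-\sum_{j\in J_i}e^{2A_{ij}/Z}\Big|\le e^2(n+1)2^{-b}.$$
Lemma 4 with $a_j=2A_{ij}$ gives $2^rM_{i,r}$.

In each case, a constant number of repetitions with entrywise medians keeps the failure probability below $1/3$. So PSP is solved in time $\tilde O(Eb\,n^{-\epsilon}+n\ell b)=\tilde O(Eb\,n^{-3\eta})$, contradicting Lemma 3. ∎

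**Remark.** Direct evaluation takes time $\tilde O(Edb)$, so the bound is tight for every mask when $d=n^{o(1)}$. For the full mask, forming $QK^T$ by [22] shows that it is tight for all $d\le n^{0.17}$.

Neither hypothesis on $b$ or $d$ can be removed. For the full mask, Taylor expansion to order $O(b+\log n)$ takes time $n(b+\log n)^{O(d)}$. This beats the bound if $d$ is constant and $b$ is a small power of $n$. It also beats the bound if $b=n^{o(1)}$ and $d$ grows slowly enough.

### 4.4 Hardness of Self-Attention on Binary Tokens

**Theorem 2.** Assume OVH, and let $d\ge n^\gamma$. There is an explicit diagonal matrix $\Delta$, depending only on $n$ and $d$, whose nonzero entries are powers of two in $[2^{-d},1]$ and whose trace is at most 1, with the following property.

Take $Q=X\Delta$ and $K=X$, where $X\in\{0,1\}^{n\times d}$ and $V\in\{0,1\}^n$. For every mask and every $\epsilon>0$, neither of these can be computed in fixed point in time $O(Ed\,n^{-\epsilon})$:

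1. softmax attention to $d$ bits;
2. exponential attention to any constant additive error $\mu$, when one more coordinate of weight $d$ is appended.

*Proof.* Put $b=d$ and use regime (c), so that $\ell\lambda\le d$. Index the first $\ell\lambda$ coordinates by pairs $(l,t)$ with $l\in[\ell]$ and $0\le t<\lambda$. Give coordinate $(l,t)$ the weight $2^t/Z$, and give all other coordinates weight zero. Since $\ell2^\lambda\le Z\le2^d$, the matrix $\Delta$ has the stated form.

For $i\in R$, let coordinate $(l,t)$ of $X_i$ be bit $t$ of the $l$th entry of $u_i$. For $\chi(j)\in[k]$, let coordinate $(l,t)$ of $X_j$ be the $l$th entry of $v_{\chi(j)}$. All other tokens are zero.

Every logit lies in $[0,1]$, and $Q_i\cdot K_j=A_{ij}/Z$ for $i\in R$ and $j\in J_i$. Part 1 now follows as in Case 2 of Theorem 1.

For part 2, set the new coordinate to 1 in every token. Then $Y_i=e^dF_i$, so we learn $F_i$ to within $\mu e^{-d}\le2^{-d}$. When $V$ is all ones, every output has at least $d$ bits, so the bound on $E$ still holds. Now argue as in Case 1. ∎

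Direct evaluation of these instances takes time $\tilde O(Ed)$. For the full mask and $d=n$, the complexity is therefore $n^{3\pm o(1)}$.

### 4.5 Hardness of Smooth Score Functions

We now take $S_{ij}=f(Q_i\cdot K_j)$ for a fixed function $f:[-1,1]\to\mathbb R$.

**Theorem 3.** Assume OVH. Suppose that on some open interval $I$, the function $f$ is infinitely differentiable and is not a polynomial. Let $b,d\ge n^\gamma$. For every mask and every $\epsilon>0$, unnormalized $b$-bit attention cannot be computed in time $O(Eb\,n^{-\epsilon})$, even when $Q=K$. If $f$ is bounded between two positive constants, the same holds for normalized attention.

*Proof.* Choose $\eta$ as in Theorem 1. We solve PSP in regime (b), where $p$ is constant.

The derivative $f^{(p)}$ is nonzero on some subinterval of $I$. By Rolle's theorem, each lower derivative has finitely many zeros there. So there are dyadic constants $\tau,\tau'\in(-1,1)$ such that $z_0=\tau\tau'$ lies in $I$ and $c_r=f^{(r)}(z_0)\ne0$ for $1\le r\le p$.

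For each $h=0,\dots,p$, modify the gadgets of Section 4.2. Use the token $(hX_i,\tau)$ for $i\in R$, and $(X_j,\tau')$ at every other position. These tokens have norm at most 1 for large $n$. For $i\in R$ the output is
$$Y_i^{(h)}=\sum_{j\in J_i}f(z_0+hA_{ij}/Z).$$
By the mean value theorem, an $r$th finite difference of $f$ at $z_0$ with small step $\theta\ge0$ equals $\theta^r(c_r+O(\theta))$. Using (1), for $1\le r\le p$,
$$W_{i,r}:=Z^r\sum_{h=0}^r(-1)^{r-h}\binom rh\hat Y_i^{(h)}=c_rM_{i,r}+O\Big(\frac{1+\sum_{j\in J_i}A_{ij}^{r+1}}{Z}\Big).\tag{2}$$

First apply (2) with all $u_i$ and $v_a$ equal to the first unit vector. Then $M_{i,r}=|J_i|$ is known, and we obtain $\hat c_r=c_r+O(1/Z)$.

Next apply (2) to the given instance. By (1), the error term is $O(1/n)$, and also $M_{i,r}/Z=O(1/n)$. Hence $W_{i,r}/\hat c_r=M_{i,r}+O(1/n)$, and rounding gives $M_{i,r}$. We have used $O(1)$ calls, which contradicts Lemma 3.

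For normalized attention, take ratios as in Case 2 of Theorem 1. This gives the unnormalized outputs for the score $f/f(z_0)$, with error $O(n^32^{-b})$. By (1), equation (2) holds for that score. ∎

### 4.6 Hardness of Multiplicative Approximation

For deterministic algorithms, and under the stronger hypothesis, the bound survives when only the sign of each output is wanted. It therefore applies to the entrywise multiplicative error considered in [1].

**Theorem 4.** Assume nondeterministic OVH. Let $b\ge n^\gamma$, $d\to\infty$ and $E\ge n^{1+\gamma}$. Let $Q=K$ have $b$ fractional bits per entry and rows of norm $O(\log n)$, and let $V\in\{-1,0,1\}^n$. For all $\mu<1$ and $\epsilon>0$, no deterministic algorithm computes softmax attention with $|\hat Y_i-Y_i|\le\mu|Y_i|$ in time $O(Eb\,n^{-\epsilon})$.

*Proof.* Such an algorithm reveals the sign of $Y_i$. Take $\eta=\min(\epsilon,\gamma)/5$ and regime (a). For each $i\in R$, guess a multiple $\theta_i$ of $2^{-b}$ with $|\theta_i|\le\ln n+1$.

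Append one coordinate to the gadgets. It equals $\theta_i$ at $i\in R$, equals 1 on label 0, and is zero elsewhere. With the values $V-V'$, the output $Y_i$ has the sign of $F_i-\sigma_ie^{\theta_i}$. So two calls verify that
$$\sigma_ie^{\theta_i}\le F_i<\sigma_ie^{\theta_i+2^{-b}}\qquad\text{for all }i\in R.$$
Some guess passes this test, and any guess that passes gives $F_i$ to within $6n2^{-b}$. Lemma 4 then solves PSP.

Apart from the PSP solver, the reduction in Lemma 3 uses randomness only for the labeling, which we can guess and check. We thus certify the answer to OVP in time $O(N^{2-\eta/(2\kappa)})$ for every $c$, a contradiction. ∎

## 5 Piecewise Polynomial Self-Attention

One might suspect that the factor $b$ comes simply from multiplying $b$-bit numbers. We show that it does not. Call $f$ *piecewise polynomial* if its domain splits into finitely many intervals with rational endpoints, on each of which $f$ is a polynomial with rational coefficients. Examples include ReLU, squared ReLU and thresholds. In this section the mask is full.

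**Lemma 5.** For every $\zeta>0$ there is a constant $C$ with the following property. If $D\ge2$ and $n\ge D^C$, then an $n\times D$ and a $D\times n$ integer matrix with entries bounded by $n^{O(1)}$ can be preprocessed deterministically in time $\tilde O(n^2/D)$. Afterwards, any entry of their product can be found in time $\tilde O(D^\zeta)$.

This is the data structure of [18], specialized to very thin products. Appendix B gives a proof for these parameters.

**Lemma 6.** For every $\zeta>0$ there is a $\delta>0$ with the following property. Let $b\le n^\delta$. Given integer vectors $q_1,\dots,q_n$ and $k_1,\dots,k_n$, each with $O(b)$ coordinates of $O(b)$ bits, the signs of all $q_i\cdot k_j$ can be found in time $\tilde O(n^2b^\zeta)$, with failure probability at most $1/n$.

*Proof.* Write $q_i$ in two's complement as a vector $x_i\in\{0,1\}^D$. Then $q_i\cdot k_j=x_i\cdot w_j$, where $w_j\in\mathbb Z^D$ has entries of absolute value below $2^L$ and $L=O(b)$. By padding, we may assume $L<D=O(b^2)$.

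Fix a pair $(i,j)$, and let $z_t=x_i\cdot\lfloor w_j/2^t\rfloor$ for $0\le t\le L$. Then $z_0=q_i\cdot k_j$, and
$$z_t\le z_0/2^t\le z_t+D,\qquad0\le z_t-2z_{t+1}\le D.\tag{3}$$
Call level $t$ *small* if $|z_t|\le D$. Level $L$ is small.

Choose a random prime $\pi\in[n^5,2n^5]$. Over all pairs and levels, the nonzero integers $z_t-a$ with $|a|\le D$ have at most $n^2b^{O(1)}\le n^3$ prime divisors. With probability at least $1-1/n$, the prime $\pi$ is not among them. In that case $z_t\bmod\pi$ always tells us whether level $t$ is small.

If level 0 is small, its residue gives $z_0$. Otherwise, bisection finds a level $t$ that is not small such that $t+1$ is small. By (3), $D<|z_t|\le3D$, so the residue gives $z_t$. By (3) again, $z_0$ has the same sign as $z_t$.

It remains to answer these $O(\log b)$ probes per pair. For each level $t$, apply Lemma 5 with exponent $\zeta/2$ to the rows $x_i$ and the columns $\lfloor w_j/2^t\rfloor\bmod\pi$. Building the matrices takes time $\tilde O(nb^{O(1)})$. Preprocessing takes time $(L+1)\,\tilde O(n^2/D)=\tilde O(n^2)$. Each probe takes time $\tilde O(b^\zeta)$. ∎

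**Theorem 5.** For every piecewise polynomial $f$ and every $\zeta>0$ there is a $\delta>0$ with the following property. If $d\le b\le n^\delta$, then attention with score $f$ on $b$-bit inputs can be computed exactly, with high probability, in time $n^{2+o(1)}b^\zeta$.

*Proof.* After clearing denominators and appending one coordinate, comparing $Q_i\cdot K_j$ with a breakpoint is a sign computation. So Lemma 6 tells us which piece contains each logit.

Fix a piece, and let $B$ be the $0/1$ matrix of the pairs that fall in it. Let its polynomial have degree $g$. As in [1, Lemma 4], write this polynomial as $\phi(Q_i)\cdot\psi(K_j)$, with $O(d^g)$ features of $O(b)$ bits each. The piece contributes
$$\phi(Q_i)\cdot\sum_jB_{ij}V_j\,\psi(K_j)$$
to $Y_i$.

Clear denominators and split the numbers $V_j\psi(K_j)$ into bits. The inner sums then form the product of $B$ with an $n\times O(d^gb)$ matrix. For small $\delta$ this takes time $n^{2+o(1)}$ [22]. The remaining work takes time $\tilde O(nd^gb)$. For normalized attention, repeat with $V$ equal to all ones and return the quotient. ∎

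For example, let $d=\lceil\log n\rceil$ and let $b$ be a small enough power of $n$. Exact ReLU attention then takes time $n^{2+o(1)}b^{0.01}$. Under OVH, softmax attention with the same parameters needs time $n^{2-o(1)}b$.

## 6 Conclusions

Under OVH, high-precision softmax attention in dimension $\omega(1)\le d\le n^{o(1)}$ costs the number of attended pairs times the number of bits, up to factors $n^{o(1)}$. The contrast between exponential and polynomial scores in [1] thus has a third case. For a sufficiently small polynomial number of bits, piecewise polynomial scores avoid almost all of the cost of precision.

Our hard instances have nearly uniform attention weights and keep their information in the low-order digits. They give no new bound at machine precision, and none for windows of width $n^{o(1)}$.

Two questions remain. Does Theorem 4 hold for randomized algorithms under OVH alone? Is the factor $b$ necessary when each token has only $n^{o(1)}$ bits and only the output is long?

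## Appendix

## A Proofs for the Encodings and the Labeling

**Proof of Lemma 1.** (a) We use [5, Lemma 3.1], which states the following. There are absolute constants $K_0,L_0,w_0$ such that for all $g\ge1$ and $L\ge L_0$, with $B=\lceil L^{K_0g\sqrt L}\rceil$, there are maps $\alpha_0,\beta_0:\{0,1\}^g\to\{0,\dots,B-1\}^{w_0}$ and a set $\mathcal A_0$ with this property. If $x$ and $y$ each consist of $L$ blocks of length $g$, then $\sum_{i\le L}\alpha_0(x_i)\cdot\beta_0(y_i)$ is at most $B$, and it lies in $\mathcal A_0$ exactly when $x\cdot y=0$. We may assume $K_0\ge1$.

Take $L$ to be a large constant and $g=\lfloor\frac12\log_2\log_2N\rfloor$. There are $B^{2w_02^g}=N^{o(1)}$ candidate pairs of maps, and each can be tested in polylogarithmic time. So exhaustive search finds a valid pair.

Cut the input vector into $m=O(c\log N/(gL))$ chunks of length $gL$, and encode each chunk in dimension $\ell=w_0L$. For large $L$ we have $B\ge\log^2N$, so $(B,2B]$ contains $m$ primes. Combine the $m$ encoded chunks by Chinese remaindering.

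The residues of a combined inner product are the $m$ chunk inner products, so it determines whether $x\cdot y=0$. All entries and inner products are at most
$$p=\ell\,(2B)^{2m}=N^{O(c\log L/\sqrt L)}.$$
This is at most $N^{\eta'}$ for large $L$.

(b) Cut the coordinates into $p=\lceil2c/\eta'\rceil$ nearly equal blocks. On each block, let $\alpha(x)$ be the indicator of the pattern of $x$, and let $\beta(y)$ be the indicator of all patterns orthogonal to that of $y$. Then $\alpha(x)\cdot\beta(y)$ counts the orthogonal blocks, and we take $\mathcal A=\{p\}$. The dimension is $O(N^{\eta'/2})$. ∎

**Proof of Lemma 2.** Rows with $|\Gamma(i)|<E/(2n)$ hold fewer than half of the pairs. Group the other rows by their size, in dyadic ranges. Some group has $h$ rows with sizes in $[w,2w)$, where $w\ge E/(4n)$ and $hw=\Omega(E/\log n)$.

Put $k+1=\lfloor w/(8\ln n)\rfloor$. Label the positions independently: use $\star$ with probability $1/2$, and otherwise a uniform element of $\{0,\dots,k\}$. Let $R$ consist of the rows in the group that are labeled $\star$.

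A given row of the group misses a given label in $\{0,\dots,k\}$ with probability at most $e^{-w/(2(k+1))}\le n^{-4}$. By symmetry, $|R|\ge h/2$ with probability at least $1/2$. So both properties hold with probability at least $1/2-n^{-2}$. They can be checked in polynomial time, and we repeat until they hold. ∎

## B Proof for the Thin-Product Data Structure

**Proof of Lemma 5.** Pad the inner dimension to $4^m$, where $m=\lceil\log_4D\rceil$. Choose $\theta\in(0,1)$ with $(9e/\theta)^\theta\le4^\zeta$, and an integer $C_1>1$ with $9/(C_1-1)\le4^{-1/\theta}$. Put $h=\lceil\theta m\rceil$, $L=C_1m$ and $C=4C_1+1$. Then $n\ge10^LD$.

**The identity.** We use Schönhage's identity [24]. The left variables are $x_1,x_2,x_3$ and $u_{ij}$ for $i,j\le2$. The right variables are $y_1,y_2,y_3$ and $v_{ij}$ for $i,j\le2$.

Extend $u$ to a $3\times3$ array with zero column sums and zero third column. Extend $v$ to one with zero row sums and zero third row. For a formal variable $\xi$, put
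$$P_{ij}=(x_i+\xi u_{ij})(y_j+\xi v_{ij}),\qquad P_0=-\Big(\sum_ix_i\Big)\Big(\sum_jy_j\Big).$$
Expanding gives
$$P_{ij}=x_iy_j+O(\xi),\qquad P_*:=P_0+\sum_{i,j\le3}P_{ij}=\xi^2\sum_{i,j\le2}u_{ij}v_{ij}.\tag{4}$$

Consider words $\omega$ of length $L$ whose letters are the nine pairs $ij$ and the two *special* letters $0$ and $*$. Let $P_\omega=\bigotimes_tP_{\omega_t}$. This is a bilinear form on arrays $a,a'\in(\mathbb Z^7)^{\otimes L}$.

If $\omega$ has no $*$, then $P_\omega$ is a linear form in $a$ times a linear form in $a'$. All $10^L$ linear forms of one array can be computed in time $\tilde O(10^L)$, one tensor factor at a time. Every value here and below is a polynomial in $\xi$ of degree at most $2L$, with coefficients of $O(\log n)$ bits.

**Placing the matrices.** For each $m$-element set $S\subseteq[L]$, take the entries of $a$ indexed by $u$-variables on $S$ and by $x$-variables elsewhere. They form a $3^{L-m}\times4^m$ matrix $A_S$. Define the $4^m\times3^{L-m}$ matrix $A'_S$ from $a'$ in the same way. Different sets $S$ use disjoint entries.

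By (4), each entry of $A_SA'_S$ is the coefficient of $\xi^{2m}$ in some $P_\omega$, where $\omega$ has $*$ on $S$ and pairs elsewhere.

Let $G=\lfloor\binom Lm^{1/2}\rfloor$, and index $G^2$ of the sets $S$ by pairs $(r,r')\in[G]^2$. Split the rows of the first input matrix into panels, each consisting of $G$ blocks of $3^{L-m}$ rows. Split the columns of the second matrix likewise. A panel has at most $10^L\le n$ rows, so padding costs only a constant factor.

For a pair of panels, let $A_{S(r,r')}$ be row block $r$, and let $A'_{S(r,r')}$ be column block $r'$. Set all other entries to zero. The array $a$ depends only on the row panel, and $a'$ only on the column panel. So the linear forms of all panels take time $\tilde O(n10^L)=\tilde O(n^2/D)$.

Write $N_t=\binom Lt9^{L-t}$. Each pair of panels covers at least $N_m/4$ entries of the product.

**Preprocessing.** Call a word *stored* if it has at most $m-h$ special letters and each $0$ precedes each $*$. For every pair of panels, compute $P_\omega$ for all stored words, by induction on the number of stars. A word without stars needs one multiplication. For any other word, expanding the leftmost star by (4) gives a sum of ten stored words with fewer stars.

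For $1\le t\le m$,
$$\frac{N_{t-1}}{N_t}=\frac{9t}{L-t+1}\le\frac9{C_1-1}\le4^{-1/\theta}.$$
So the number of stored words is at most
$$\sum_{t\le m-h}(t+1)N_t\le(m+1)^2\,4^{-m}N_m.$$
There are $O(n^2/N_m)$ pairs of panels, so preprocessing takes time $\tilde O(n^2/D)$.

**Queries.** Start from the word of the requested entry, which has $m$ stars and no zeros. Repeatedly expand the leftmost star. Stop a branch when $h$ stars have been replaced by pairs, or when no star remains. In the first case the word is stored. In the second it needs one multiplication.

A leaf is determined by which stars were replaced by pairs, and by which pairs. The number of leaves is therefore at most
$$\sum_{t\le h}\binom mt9^t\le\Big(\frac{9em}{h}\Big)^h\le\Big(\frac{9e}{\theta}\Big)^{\theta m+1}=O(D^\zeta).$$
Adding their values and reading the coefficient of $\xi^{2m}$ answers the query. ∎
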